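# The Law of a Functional Variance Process: Max-Sliced Minimax Rates for Randomly Sampled Smooth Curves With Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise in a sampled curve may have a random log-variance trajectory, known as a functional variance process. We determine how accurately the whole law of this process can be estimated from $n$ curves with $m$ measurements each. The loss is the max-sliced Wasserstein distance, which compares the distributions of all normalized linear functionals. Suppose that the errors are normal and that the times are iid, independent of the curves, with a density bounded below. Let the signal and log-variance trajectories lie in Hölder balls of orders $\alpha,\beta>1/2$, with an otherwise arbitrary joint law. For all $n\ge3$ and $m\ge1$, the minimax risk has exact order

$$n^{-1/2}+\min\{(m\log n)^{-1/2},(\log n)^{-1}\}+m^{-\beta-1}.$$

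The last term is the limit of identification. It is smaller than the error $m^{-\beta-1/2}$ with which the integral of one trajectory can be computed from $m$ noise-free values. We also find the exact orders for the law of the signal and for the joint law. When $n$ is at most a power of $m$, the rates extend to unknown centered subexponential errors with bounded density and normalized scale.

KEY WORDS: Deconvolution; Functional principal components; Partial identification; Phase transition; Variance function.

## 1. INTRODUCTION

In the nonparametric regression model

$$Y_j=g(t_j)+e_j,\qquad \operatorname{var}(e_j)=v(t_j),$$

the size of the noise is described by one function $v$. Its estimation is well understood for fixed and random designs (Müller and Stadtmüller 1987; Wang, Brown, Cai, and Levine 2008; Shen, Gao, Witten, and Han 2020). For samples of curves, Müller, Stadtmüller, and Yao (2006) gave each subject its own random log-variance trajectory. They estimated the mean, covariance, eigenfunctions, and trajectories of this *functional variance process* from dense measurements, and applied it to seismic discrimination.

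Such applications depend on more than two moments. Whether the scores form clusters, or whether some subjects are much noisier than the rest, is a property of the law of the process. The theory of sparse and dense functional data has concentrated on means, covariances, and eigenfunctions (Hall, Müller, and Wang 2006; Li and Hsing 2010; Cai and Yuan 2011; Yan and Yao 2026). Distributional statements usually rest on Gaussian scores (Yao, Müller, and Wang 2005). We know of no minimax theory for the law of noisily sampled trajectories, even when the noise variance is constant.

We give such a theory in the max-sliced Wasserstein distance. For normal errors, independent random times, and trajectories in Hölder balls of order above $1/2$, we obtain upper and lower bounds that match up to constants for all $n\ge3$ and $m\ge1$. They cover the variance process, the signal, and the two jointly.

The closest results concern one latent number per subject. For binomial counts with $m$ trials, the population of success probabilities can be learned to Wasserstein accuracy $1/m$ (Tian, Kong, and Valiant 2017), and to accuracy $(m\log n)^{-1/2}$ over a range of larger $m$ (Vinayak, Kong, Valiant, and Kakade 2019). Wu and Yang (2020) obtained the rate $\log\log n/\log n$ for bounded normal location mixtures. Our logarithmic terms are counterparts of these rates, and we use the moment-matching idea of this literature for their lower bounds. Jochmans and Weidner (2024) corrected the leading bias under smoothness of the latent density. Boedihardjo (2024) studied max-sliced distances for directly observed samples.

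For curves there is a further obstacle: a score depends on infinitely many values, whereas a subject reveals only $m$. This limits the accuracy for the variance process to $m^{-\beta-1}$, where $\beta$ is its Hölder order. By comparison, $m$ exact values give the integral of one curve to order $m^{-\beta}$ with fixed nodes, and $m^{-\beta-1/2}$ with random nodes (Bakhvalov 1959).

The exponent $\beta+1$ is that of *quantum* integration (Novak 2001). The output law of a quantum algorithm with $q$ queries depends only on the $2q$-dimensional marginals of a random input (Beals et al. 2001; Zhandry 2012). This connection suggested our limit for $n=\infty$. Our proofs do not use it, and they must also handle finite samples, noise, and an unknown signal.

Section 2 describes the model and Section 3 the estimator. The main results are in Section 4, with applications in Section 5 and remarks in Section 6. Procedures, assumptions, and proofs are in the appendices.

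## 2. DECOMPOSING FUNCTIONAL DATA

We observe $(T_{ij},X_{ij})$, where

$$X_{ij}=S_i(T_{ij})+\exp\{V_i(T_{ij})/2\}\,\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

The pairs $Y_i=(S_i,V_i)$ are iid with law $P$. The signal $S$ and the variance process $V$ lie in Hölder balls of orders $\alpha$ and $\beta$ on $[0,1]$, and may depend on each other in any way. The times are iid, as are the errors. Trajectories, times, and errors are mutually independent.

For a direction $\psi=(\psi_S,\psi_V)$ with $\|\psi_S\|_2^2+\|\psi_V\|_2^2\le1$, put

$$\zeta=\zeta_\psi(Y)=\int_0^1\psi_SS+\int_0^1\psi_VV.$$

The max-sliced Wasserstein distance between two laws is

$$d_{SV}(P,Q)=\sup_\psi\ \sup_{f\text{ 1-Lipschitz}}|E_Pf(\zeta_\psi)-E_Qf(\zeta_\psi)|. \tag{2}$$

The inner supremum is the Wasserstein distance $W_1$ between the two distributions of $\zeta_\psi$. Restricting to $\psi_S=0$ defines $d_V$, and restricting to $\psi_V=0$ defines $d_S$. Because linear functionals determine a law, $d_V$ vanishes only when the two variance processes have the same law.

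Let $R_V=\inf_{\hat P}\sup E\,d_V(\hat P,P)$, where the supremum is over all models satisfying the stated assumptions. Define $R_S$ and $R_{SV}$ likewise.

## 3. ESTIMATION OF THE LAW

The estimator has five steps, specified in Appendix A.

1. Replace the test functions in (2) by finitely many trigonometric polynomials with frequencies at most $U$. This costs order $1/U$.

2. For two nearby measurements $X,X'$ of one subject, form
$$Z=\log(X-X')^2-c_*, \tag{3}$$
where $c_*=E\log(\varepsilon-\varepsilon')^2$ for independent standard normal errors. Quadrature applied to the $X$'s and $Z$'s gives a rough estimate of $\zeta$.

3. Remove the noise from the exponentials of this estimate. We use complex combinations of replicates, following Stefanski, Novick, and Devanarayan (2005), and log-chi-squared deconvolution, as in van Es, Spreij, and van Zanten (2003).

4. In sparse samples, remove the quadrature error by using further measurements of the same subject.

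5. Choose a law that fits the estimated expectations of the test functions.

Step 4 produces the exponent $\beta+1$. Consider a functional $\zeta$ of $V$, and a quadrature value $\zeta_0$ with $|\zeta-\zeta_0|\lesssim m^{-\beta}$. The series

$$e^{z\zeta}=e^{z\zeta_0}\sum_{j\ge0}\frac{z^j(\zeta-\zeta_0)^j}{j!}$$

can be stopped after about $|z|m^{-\beta}$ terms. Each additional power of $\zeta$ requires one more randomly placed pair of measurements. With order $m$ pairs, frequencies of order $m^{\beta+1}$ become accessible. Series estimators of exponentials of integrals are familiar in simulation (Beskos, Papaspiliopoulos, Roberts, and Fearnhead 2006). Here the expansion point is itself latent, and the expansion also removes the bias caused by the signal.

## 4. ASYMPTOTIC RESULTS

Assumptions (A1)–(A4) are listed in Appendix B. Put $\ell=\log n$ and $\lambda=(\ell/m)^{1/2}$, and define

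$$r_V=\frac1{\sqrt n}+\frac{\min(1,\lambda)}{\ell}+\frac1{m^{\beta+1}},\qquad
r_S=\frac1{\sqrt n}+\frac{\log(1+\lambda)}{\ell}+\frac1{m^{\alpha+1}}. \tag{4}$$

The constants implicit in $\asymp$ do not depend on $n$ or $m$.

**Theorem 1.** *Assume Hölder trajectories with $\alpha,\beta>1/2$ (A1), independent random times (A2), and normal errors (A3). For all $n\ge3$ and $m\ge1$,*

$$R_V\asymp r_V,\qquad R_S\asymp r_S,\qquad R_{SV}\asymp r_S+r_V.$$

*The lower bound for $R_V$ holds even if $S=0$ is known. The lower bound for $R_S$ holds even if $V=0$ is known.*

Thus an unknown signal does not change the rate for the variance process, nor does an unknown variance process change the rate for the signal. The case $V=0$ is the usual functional data model with homoscedastic normal errors. For $V$ there are four regimes.

| Measurements per curve | Minimax risk |
|---|---|
| $m\lesssim(\log n)^{1/(\beta+1)}$ | $m^{-\beta-1}$ |
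| $(\log n)^{1/(\beta+1)}\lesssim m\lesssim\log n$ | $1/\log n$ |
| $\log n\lesssim m\lesssim n/\log n$ | $(m\log n)^{-1/2}$ |
| $m\gtrsim n/\log n$ | $n^{-1/2}$ |

The root-$n$ threshold $m\asymp n/\log n$ is the same for all $\alpha,\beta>1/2$. For a mean curve, in contrast, the threshold falls as smoothness increases (Cai and Yuan 2011).

Müller et al. (2006) left the error law unspecified. The next two results dispense with normality at the two ends of the table.

**Theorem 2.** *Assume (A1) and (A2), and let the error law be unknown, centered, and subexponential, with bounded density and normalized scale (A4). Fix $A\ge1$. For $3\le n\le m^A$, each of $R_V$, $R_S$, and $R_{SV}$ has exact order*

$$n^{-1/2}+(m\log n)^{-1/2}.$$

**Theorem 3.** *Let $m\ge4$. Consider two models satisfying (A1) and (A2), with trajectory laws $P$ and $Q$. Let their error laws be atomless with mean 0 and variance 1, but otherwise arbitrary and possibly different. If the two models give the same distribution of the data, then*

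$$d_V(P,Q)\le Cm^{-\beta-1}.$$

*This order is attained by a pair of models with normal errors.*

## 5. APPLICATIONS

### 5.1 Principal Component Scores

Let $\mu_V$ be the mean of $V$ and $\psi_k$ the $k$th eigenfunction of its covariance operator. The $k$th score is $\int(V-\mu_V)\psi_k$. Its sign is arbitrary, so we compare score distributions in $W_1$ up to reflection.

**Corollary 1.** *Assume (A1)–(A3), and let the $k$th eigenvalue be simple and at distance at least $\delta>0$ from the rest of the spectrum. With $\mu_V$ and $\psi_k$ unknown, the distribution of the $k$th score can be estimated with risk at most $C(1+\delta^{-1})r_V$. For $k=1$ and every sufficiently small fixed $\delta$, the order $r_V$ is minimax.*

### 5.2 Individual Smoothing and Fixed Grids

Two common practices lose accuracy.

**Proposition 1.** *Assume (A1)–(A3).*

*(a) Let $\hat P$ be the empirical law of estimated trajectories, each computed from its own subject's data alone. Its maximal $d_V$-risk is at least a constant times $m^{-1/2}$.*

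*(b) If the random times are replaced by any common grid of $m$ points, then $R_V$ is at least a constant times $m^{-\beta}$ for every $n$.*

By Theorem 1, pooling subjects improves on (a) whenever $m\to\infty$ and $m=o(n)$. As $n\to\infty$, random timing improves on (b) by a factor of order $m$.

## 6. CONCLUDING REMARKS

The estimator uses the Hölder parameters and searches a large family of test functions. We make no claim of adaptivity or computational efficiency. The identification limit is reached only when $\log n$ is at least of order $m^{\beta+1}$, and Theorem 1 shows that no method reaches it sooner. We have not determined the finite-sample rate for unknown error laws when $n$ exceeds every power of $m$, nor the rates for smoothness at most $1/2$.

## APPENDIX A: ESTIMATION PROCEDURES

**Tuning.** Fix one of the losses $d_V,d_S,d_{SV}$ and call it $d$. Let $s$ be $\beta$, $\alpha$, or $\min(\alpha,\beta)$, respectively. Put $\gamma=\min(\alpha,\beta,1)$. Since $\gamma>1/2$, we can fix $a,\theta\in(0,1)$ with

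$$a\theta\gamma=\tfrac12+\eta,\qquad\eta>0.$$

Measurements are indexed in the order drawn; sorted data should first be permuted at random. If $m>n$, keep only $n$ measurements per subject, so that $m\le n$.

Call the sample *dense* if $n\le m^A$ and *sparse* otherwise, with $A=8$ for Theorem 1. Let $c\le1/2$ be a small positive constant. In the dense case put $U=c\sqrt{m\ell}$. In the sparse case put

$$U=\begin{cases}c\min\{\ell/\min(1,\lambda),\,m^{s+1}\},&d=d_V,\\
c\min\{\ell/\log(1+\lambda),\,m^{s+1}\},&\text{otherwise.}\end{cases} \tag{A.1}$$

Lemma C.1 supplies a finite family $\mathcal N$ of pairs $(\psi,f)$, where $f(x)=\sum_{|u|\le U}f_ue^{\mathrm iux}$. For each pair we construct an estimate $\hat E_{\psi,f}$ of $E_Pf(\zeta_\psi)$.

**Quadrature.** A *group* consists of six measurements of one subject whose times lie in a common interval, its *window*. In group $j$, call the first two measurements $X_j,X_j'$. The other two pairs give $Z_j,Z_j'$ through (3).

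The *coarse scheme* is used in the dense case, and in the sparse case when $\ell\le m^{5/4}$. Divide $[0,1]$ into $k=\lceil m^a\rceil$ equal cells. Put $q=\lfloor p_0m/(30k)\rfloor$, where $p_0$ is the lower bound on the design density. A subject is *complete* if each cell contains at least $6q$ of its first $\lfloor m/2\rfloor$ times. Form $q$ groups from the first $6q$ measurements in each cell $I$, and give each the weights

$$v_j=q^{-1}\int_I\psi_S,\qquad w_j=q^{-1}\int_I\psi_V.$$

The *fine scheme* is used otherwise. The *fine cells* partition $[0,1]$ into intervals of length $h=1/\lceil m^{4s+4}\rceil$. Divide $[0,1]$ also into $\lfloor m/(12\lceil s\rceil)\rfloor$ equal intervals, with $\lceil s\rceil$ equally spaced interior nodes in each. Let $\pi_j$ be the piecewise Lagrange basis function of node $j$. A subject is *complete* if, for every $j$, its measurements $6j-5,\dots,6j$ lie in the fine cell containing node $j$. These form group $j$, with weights $v_j=\int\pi_j\psi_S$ and $w_j=\int\pi_j\psi_V$.

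Put $\rho=\omega=m^{-1/2-\eta}$ in the coarse scheme. Put $\rho=m^{-s}$ and $\omega=m^{-2s-2}$ in the fine scheme. In both, $S$ and $V$ vary by at most $C\omega$ on a window. With $b_j=|v_j|+|w_j|$, the Cauchy–Schwarz inequality and the usual interpolation bound give

$$\sum_jb_j\le C,\qquad\sum_jb_j^2\le\frac Cm,\qquad
\Big|\sum_j\{v_jS(t_j)+w_jV(t_j)\}-\zeta\Big|\le C\rho \tag{A.2}$$

for any points $t_j$ in the respective windows. In the coarse scheme we also have $\max_jb_j\le C\sqrt k/m$.

Write $\nu=(1+\mathrm i)/2$, so that $\nu+\bar\nu=1$ and $\nu^2+\bar\nu^2=0$. Put

$$\Xi=\sum_jv_j(\nu X_j+\bar\nu X_j').$$

Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$.

**Dense case.** Put $\hat\zeta=\Xi+\sum_jw_j(\nu Z_j+\bar\nu Z_j')$. Let $\hat E_{\psi,f}$ be the average over complete subjects of

$$H=f(\Re\hat\zeta)+\big[\Re f(\hat\zeta)-f(\Re\hat\zeta)\big]_\tau,\qquad\tau=n^{(1-a)/2}/U. \tag{A.3}$$

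**Sparse case.** Let $M$ be the moment generating function of $\log\chi_1^2-E\log\chi_1^2$. Its reciprocal extends to an entire function; see (C.7). Put

$$\Phi(z)=e^{z\Xi}\prod_j\frac{e^{zw_jZ_j}}{M(zw_j)}. \tag{A.4}$$

If $\ell>m$ and $d\ne d_V$, replace $e^{z\Xi}$ by its Taylor polynomial of degree $D=\lceil C_2U\rceil$. Put

$$\kappa=C_1(\rho U+\omega U^2/m),\qquad J=\lfloor2\kappa\rfloor,$$

where $C_1,C_2\ge1$ are large constants. The last $2J$ measurements of each subject form $J$ extra pairs.

For a list $\mathbf I=(I_1,\dots,I_J)$ of fine cells, let $\mathcal S_{\mathbf I}$ be the set of complete subjects whose $l$th extra pair lies in $I_l$ for every $l$. If $J=0$, there is one empty list. For a subject in $\mathcal S_{\mathbf I}$, let $X$ be the first measurement of the $l$th extra pair and $Z$ the statistic (3) of that pair. Define

$$\Gamma_l=h^{-1}\Big(X\int_{I_l}\psi_S+Z\int_{I_l}\psi_V\Big),$$

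$$H=\sum_uf_u\sum_{p+r\le J}\frac{(\mathrm iu)^p(-\mathrm iu)^r}{p!\,r!}\,\Gamma_1\cdots\Gamma_p\,\Phi^{(r)}(\mathrm iu). \tag{A.5}$$

With $\tau=Un^{1/8}$, the estimate is

$$\hat E_{\psi,f}=h^J\sum_{\mathbf I}\frac1{|\mathcal S_{\mathbf I}|}\sum_{i\in\mathcal S_{\mathbf I}}[\Re H_i]_\tau. \tag{A.6}$$

**Fitting a law.** Set empty averages to zero. From a countable weakly dense set of laws satisfying (A1), choose $\hat P$ to minimize $\max_{\mathcal N}|\hat E_{\psi,f}-E_{\hat P}f(\zeta_\psi)|$ to within $1/U$.

## APPENDIX B: ASSUMPTIONS AND NOTATION

Fix $B>0$, $p_0\in(0,1]$, and $K\ge2$. For $s>0$, let $\mathcal H^s$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$, the last being Hölder continuous of order $s-\lceil s\rceil+1$ with constant $B$.

**(A1)** The pairs $(S_i,V_i)$ are iid with values in $\mathcal H^\alpha\times\mathcal H^\beta$, where $\alpha,\beta>1/2$.

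**(A2)** The times are iid with an unknown density that is at least $p_0$ on $[0,1]$. The errors are iid. Trajectories, times, and errors are mutually independent.

**(A3)** The errors are standard normal.

**(A4)** The errors have mean 0 and a density bounded by $K$. They satisfy $Ee^{|\varepsilon|/K}\le2$ and $E\log(\varepsilon-\varepsilon')^2=c_*$.

The last condition only fixes the additive constant in $V$. Assumption (A3) implies (A4).

Constants $C$ depend only on $\alpha,\beta,B,p_0,K,A$, and not on $c$. The symbol $o(\cdot)$ refers to $m\to\infty$, uniformly in all other quantities. We choose $C_1$ and $C_2$ first, then $c$, and then a threshold $m_0$. For $m<m_0$ the asserted rates are bounded below by a constant, so any fixed estimator attains them. The upper bounds are therefore proved for $m\ge m_0$, where also $U\ge2$.

## APPENDIX C: PROOFS

**Lemma C.1.** *For $U\ge2$ there is a finite family $\mathcal N$ of pairs $(\psi,f)$ with the following properties. Each $f$ is a real trigonometric polynomial with frequencies at most $U$, $\|f'\|_\infty\le1$, and $\sum|f_u|\le C$. Moreover,*

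$$\mathcal E:=\log(2|\mathcal N|)\le CU^{1/\gamma}\log U,$$

*and all laws satisfying (A1) obey*

$$d(P,Q)\le\max_{\mathcal N}|E_Pf(\zeta_\psi)-E_Qf(\zeta_\psi)|+C/U.$$

*The empirical law $P_N$ of $N$ independent draws from $P$ satisfies $E\,d(P_N,P)\le CN^{-1/2}$.*

*Proof.* Let $0<\epsilon\le1/2$. Projecting $\psi$ onto step functions with $\lceil\epsilon^{-1/\gamma}\rceil$ equal steps changes $\zeta_\psi$ by at most $C\epsilon$, because the projection is self-adjoint and the paths are $\gamma$-Hölder. The unit ball of this space has an $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/\gamma}\log(1/\epsilon)$.

We have $|\zeta_\psi|\le2B$. The 1-Lipschitz functions on $[-2B,2B]$ that vanish at 0 have an $\epsilon$-net of log-cardinality at most $C/\epsilon$. Hence the functions $f(\zeta_\psi)$ have sup-norm entropy at most $C\epsilon^{-1/\gamma}\log(1/\epsilon)$. Since $1/\gamma<2$, Dudley's entropy bound gives the last assertion.

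Now take $\epsilon=1/U$. Extend each $f$ in the net by reflection to have period $8B$, and convolve it with a Jackson kernel with frequencies at most $U$. This preserves the Lipschitz bound and changes $f$ by at most $C/U$. Finally, $\sum|f_u|\le C$ by the Cauchy–Schwarz inequality and Parseval's identity for $f'$. ∎

By the definition of $\hat P$, all upper bounds in Theorems 1 and 2 follow from

$$E\max_{\mathcal N}|\hat E_{\psi,f}-E_Pf(\zeta_\psi)|\le C(n^{-1/2}+1/U). \tag{C.1}$$

We will use Bernstein's inequality for trigonometric polynomials, which gives $\|f^{(r)}\|_\infty\le U^{r-1}$ for $r\ge1$.

**Lemma C.2.** *Let $g$ be analytic on $|z|\le4U$, with $g(0)=1$ and $|g|\le e^\kappa$ there, for some $\kappa\ge0$. For an integer $J\ge0$, put $g_J(z)=\sum_{j\le J}(-z)^jg^{(j)}(z)/j!$. For $f$ as in Lemma C.1 and real $x$,*

$$\Big|\sum_uf_ue^{\mathrm iux}g_J(\mathrm iu)-f(x)\Big|\le e^\kappa2^{-J}/U.$$

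*Proof.* Write $g(z)=\sum_ra_rz^r$, so that $|a_r|\le e^\kappa(4U)^{-r}$. Then

$$g_J(z)=\sum_ra_rz^r\sum_{j\le J}(-1)^j\binom rj.$$

The inner sum is 1 for $r=0$, vanishes for $1\le r\le J$, and is always at most $2^r$ in modulus. Since $\sum_uf_u(\mathrm iu)^re^{\mathrm iux}=f^{(r)}(x)$, the error is at most $\sum_{r>J}e^\kappa(4U)^{-r}2^rU^{r-1}=e^\kappa2^{-J}/U$. ∎

**Lemma C.3.** *Assume (A1), (A2), and (A4). Let $X,X'$ be measured at times $t,t'$. Conditionally on $Y$ and the times,*

$$Ee^{|X|/C}+Ee^{|Z|/4}\le C,\qquad|EZ-V(t)|\le C|t-t'|^{\theta\gamma}.$$

*Proof.* Write $X-X'=e^{V(t)/2}(\varepsilon-\varepsilon'+\Delta)$. Here $\Delta$ does not involve $\varepsilon$, and $|\Delta|\le C|t-t'|^\gamma(1+|\varepsilon'|)$. The density bound gives $\sup_yE|\varepsilon+y|^{-p}\le1+2K/(1-p)$ for $0<p<1$. The moment bounds follow, using $p=1/2$. For the bias, apply

$$\big|\log|x|-\log|y|\big|\le\theta^{-1}|x-y|^\theta(|x|^{-\theta}+|y|^{-\theta})$$

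with $x=\varepsilon-\varepsilon'+\Delta$ and $y=\varepsilon-\varepsilon'$, and integrate first over $\varepsilon$. ∎

In the next two proofs we condition on the cell memberships used to select subjects and measurements. The $Y_i$ remain iid with law $P$. The selected times are independent, each following the design law restricted to its cell. We write $E_Y$ for expectation given also the subject's trajectories.

### Proof of (C.1) in the Dense Case

Only (A4) is needed for the errors. The expected count in each cell is at least $12q$. By Chernoff's bound, a subject is complete with probability at least $1-ke^{-q}\ge1/2$. So at least $n/4$ subjects are complete, except on an event of probability at most $e^{-n/16}$. This event is negligible because $|H|\le C+\tau$.

Put $\xi_j=v_jX_j+w_jZ_j$ and $\xi_j'=v_jX_j'+w_jZ_j'$. Given $Y$, these variables are independent, and $\xi_j,\xi_j'$ have the same law. Also $\hat\zeta=\sum_j(\nu\xi_j+\bar\nu\xi_j')$. Lemma C.3 and (A.2) give $|\sum_jE_Y\xi_j-\zeta|\le C\rho$. For complex $z$ with $|z|b_j$ small, they also give

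$$\log E_Ye^{z\xi_j}=zE_Y\xi_j+\tfrac12z^2\operatorname{var}_Y(\xi_j)+O(|z|^3b_j^3). \tag{C.2}$$

Since $\ell\le A\log m$, uniformly for $|z|\le8\sqrt{m\ell}$ we have

$$|z|\rho+|z|\max_jb_j+|z|^3\sum_jb_j^3\le C\big(\ell^{1/2}m^{-\eta}+\ell^{3/2}\sqrt{k/m}\big)=o(1).$$

The quadratic terms in $\log E_Ye^{z\hat\zeta}$ cancel because $\nu^2+\bar\nu^2=0$. Thus $g(z)=E_Ye^{z(\hat\zeta-\zeta)}$ satisfies $|g|\le e$ on $|z|\le4U$. Lemma C.2 with $J=0$ yields

$$|E_Yf(\hat\zeta)-f(\zeta)|\le e/U.$$

Applying (C.2) to the real and imaginary parts of $\hat\zeta$ gives

$$E_Ye^{t|\hat\zeta-\zeta|}\le Ce^{Ct^2/m},\qquad0\le t\le4\sqrt{m\ell}. \tag{C.3}$$

By Taylor's formula, the quantity clipped in (A.3) is at most $U^{-1}e^{U|\Im\hat\zeta|}$ in modulus. Its second moment is therefore at most $CU^{-2}n^{Cc^2}$. Choose $c$ so that $Cc^2\le(1-a)/2$. Clipping changes a mean by at most the second moment divided by $\tau$, so $|E_YH-f(\zeta)|\le C/U$.

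Next, $|H-f(\zeta)|\le|\hat\zeta-\zeta|+\tau$. By (C.3), this variable has subexponential norm at most $C(m^{-1/2}+\tau)\le C\tau$. Also $\mathcal E\le Cm^a\le Cn^a$, because $a>1/(2\gamma)$. Bernstein's inequality for sums and a union bound show that the centered averages of $H-f(\zeta)$ have expected maximum modulus over $\mathcal N$ at most

$$C\tau\{(\mathcal E/n)^{1/2}+\mathcal E/n\}\le C/U.$$

The centered averages of $f(\zeta)$ contribute at most $Cn^{-1/2}$, by Lemma C.1. ∎

### Proof of (C.1) in the Sparse Case

Here the errors are normal and $n>m^8$.

*Step 1: Enough subjects are selected.* By (A.1), $U\le2c\max(\ell,\sqrt{m\ell})$ and $U\le cm^{s+1}$.

In the coarse scheme, $U\le m^{5/4}$ and $\kappa=C_1m^{-1/2-\eta}U(1+U/m)$. Treating $\ell\le m$ and $\ell>m$ separately gives $\kappa\le2C_1m^{-\eta}\min(\ell,m,U)$. In the fine scheme, $\kappa\le2C_1m^{-s}U\le2C_1cm$ and $\ell>m^{5/4}$. For $c\le1/(16C_1)$, both schemes therefore satisfy

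$$J\le m/4,\qquad\kappa\log m=o\{\min(\ell,U)\},\qquad\omega U\le m. \tag{C.4}$$

In particular, the extra pairs are disjoint from the groups.

A subject belongs to a given $\mathcal S_{\mathbf I}$ with probability at least $\frac12(p_0h)^{2J}$ in the coarse scheme, and at least $(p_0h)^m$ in the fine scheme. In each case the bound is $n^{-o(1)}\ge2n^{-1/8}$. There are $h^{-J}\le n$ lists. By Chernoff's bound, every $\mathcal S_{\mathbf I}$ has at least $n^{7/8}$ members, except with probability at most $n\exp(-n^{7/8}/4)$. Since $|\hat E_{\psi,f}|\le\tau$, this event is negligible.

*Step 2: The mean.* First ignore the Taylor truncation and the clipping. Given $Y$ and the times $t_j,t_j'$ of $X_j,X_j'$, the mean of $e^{z\Xi}$ is

$$\exp\Big[z\sum_jv_j\{\nu S(t_j)+\bar\nu S(t_j')\}+\frac{\mathrm iz^2}4\sum_jv_j^2\{e^{V(t_j)}-e^{V(t_j')}\}\Big]. \tag{C.5}$$

Given $Y$ and its two times, the difference defining $Z_j$ is distributed as $\sqrt2e^{y_j/2}$ times a $N(\mu_j,1)$ variable. Here $y_j$ is a value of $V$ in the window, and $|\mu_j|\le C\omega$. The formula for normal absolute moments gives, for $\Re z>-1/2$,

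$$\frac{Ee^{zZ_j}}{M(z)}=e^{zy_j}\sum_{r\ge0}\frac{(-z)_r}{(1/2)_r}\frac{(-\mu_j^2/2)^r}{r!}, \tag{C.6}$$

where $(x)_r$ is the rising factorial. The series is entire in $z$. Since $(1/2)_r\ge2^{-r}$, its modulus is at most

$$\sum_r(|z|)_r\,\mu_j^{2r}/r!=(1-\mu_j^2)^{-|z|}\le e^{2\mu_j^2|z|}.$$

Let $\tilde\zeta$ be the average of $E_Y\Gamma_l$ over all fine cells $I_l$. It is a real function of $Y$ that does not depend on $l$. Lemma C.3 gives $|\tilde\zeta-\zeta|\le Ch^{1/2}\le C\min(\rho,1/U)$.

Combine (A.2), (C.5), and (C.6), and average over the times. On the strip $|\Re z|\le1$ we obtain $E_Y\Phi(z)=e^{z\tilde\zeta}g(z)$, where $g$ is entire, $g(0)=1$, and

$$|g(z)|\le\exp\{C(\rho|z|+\omega|z|^2/m)\}.$$

Choose $C_1$ so that $|g|\le e^\kappa$ on $|z|\le4U$.

Given $Y$, the extra pairs are independent of each other and of $\Phi$, and the law of $\Phi$ does not depend on $\mathbf I$. Averaging $E_YH$ over $\mathbf I$ therefore replaces $\Gamma_1\cdots\Gamma_p$ by $\tilde\zeta^p$. Expectation and differentiation commute, by Cauchy's formula and the integrability in Step 3. Leibniz's rule gives

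$$\sum_{p+r\le J}\frac{z^p(-z)^r}{p!\,r!}\,\tilde\zeta^p\,\frac{d^r}{dz^r}\{e^{z\tilde\zeta}g(z)\}=e^{z\tilde\zeta}g_J(z).$$

Since $e^\kappa2^{-J}\le2$, Lemma C.2 shows that the average of $E_YH$ over $\mathbf I$ is within $2/U$ of $f(\tilde\zeta)$. It is thus within $C/U$ of $f(\zeta)$.

*Step 3: The second moment.* Let $\Omega$ be the union of the discs $|z-\mathrm iu|\le1$ for $|u|\le U$. The product formula for the gamma function gives

$$\frac1{M(z)}=\prod_{r\ge0}\Big(1+\frac z{r+1/2}\Big)e^{-z/(r+1/2)}. \tag{C.7}$$

For $|x|\le1/4$, it follows that

$$|M(x+\mathrm iy)|^{-2}\le\prod_{r\ge0}\Big\{1+\frac{4y^2}{(r+1/2)^2}\Big\}=\cosh(2\pi y)\le e^{C\min(y^2,|y|)}.$$

For $z\in\Omega$, Lemma C.3 and Jensen's inequality give $E_Y|e^{zw_jZ_j}|^2\le e^{C|w_j|}$. By (A.2), the product over $j$ in (A.4) has second moment at most

$$C\exp\{C\min(U^2/m,U)\}\le Cn^{Cc}.$$

Now consider the first factor of (A.4). It equals 1 if $d=d_V$. Otherwise, if $\ell\le m$, the normal moment generating function gives

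$$E_Y|e^{z\Xi}|^2\le Ce^{C\omega U+CU^2/m}\le Ce^{C\kappa}n^{Cc}.$$

If $\ell>m$, the factor is truncated. Since $(E_Y|\Xi|^{2r})^{1/2}\le C^r(1+r/m)^{r/2}$, its second moment is at most

$$(1+D/m)^De^{CU}\le e^{CU\log(1+\lambda)}\le n^{Cc}.$$

Here we used $D\le CU\le Cm\lambda^2$, $\lambda>1$, and (A.1).

The two factors are independent given $Y$. Cauchy's formula bounds the $L^2$ norm of $\Phi^{(r)}(\mathrm iu)/r!$ by the largest $L^2$ norm of $\Phi$ on $\Omega$. Also $E_Y\Gamma_l^2\le Ch^{-2}$, and both $U$ and $1/h$ are at most fixed powers of $m$. Thus, by (C.4), for small $c$,

$$E_Y|H|^2\le Cm^{CJ}e^{C\kappa}n^{Cc}\le Cn^{1/8}.$$

Clipping therefore changes the mean by at most $C/U$.

*Step 4: Truncation and fluctuation.* By (C.5) and $\omega U\le m$, we have $|E_Ye^{z\Xi}|\le e^{CU}$ for $|z|\le4U$. Its Taylor remainder beyond degree $D$ is thus at most $2^{-D}e^{CU}$ on $\Omega\subset\{|z|\le2U\}$. By (C.6), the mean of the other factor of $\Phi$ is at most $e^{CU}$ in modulus there.

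Cauchy's formula now shows that truncation changes the average of $E_YH$ by at most $Cm^{CJ}2^{-D}e^{CU}$. These constants do not depend on $C_2$. By (C.4), a large fixed $C_2$ makes the bound at most $C/U$. The total bias of (A.6) is therefore at most $C/U$.

Finally, (A.6) is a weighted average of independent variables bounded by $\tau$, and the squared weights sum to at most $n^{-7/8}$. We have $\mathcal E\le CU^2$ and $U\le n^{1/16}\ell$. Hoeffding's maximal inequality bounds the expected maximal fluctuation by

$$C\tau\mathcal E^{1/2}n^{-7/16}\le CU^2n^{-5/16}\le C/U.\qquad∎$$

### Proof of the Lower Bounds in Theorems 1 and 2

Take normal errors. Let the *target path* be $V$ or $S$, with smoothness $s$, and set the other path to zero. Put $B_0=\min(B,1)/2$. We construct three pairs of laws whose data distributions are within total variation distance $1/2$. By Le Cam's two-point bound, the risk is at least a quarter of the distance within each pair.

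*(i) Sampling of subjects.* Let the target be the constant $\pm B_0$. The probability of the plus sign is $1/2$ or $(1+\epsilon)/2$, with $\epsilon=1/(2\sqrt n)$. The chi-squared divergence for $n$ subjects is at most $e^{1/4}-1$. The distance between the two laws is $B_0\epsilon$.

*(ii) Measurement noise.* Let the target be a constant $x$, and let $p_x$ be the joint density of one subject's $m$ measurements. It is entire in $x$. Direct integration gives $\|p_x\|_1=e^{m(\Im x)^2/2}$ for the signal. For the variance process it gives

$$\|p_x\|_1=(\cos\Im x)^{-m/2}\le e^{m(\Im x)^2/2},\qquad|\Im x|\le1.$$

Define $y>0$ by $\sinh y=\lambda$ for the signal, and by $\sinh y=\min(1,\lambda)$ for the variance process. Then $\|p_{B_0\cos\vartheta}\|_1\le n$ for $|\Im\vartheta|\le y$. Shifting the contour shows that the Fourier coefficients of $\vartheta\mapsto p_{B_0\cos\vartheta}$ satisfy $\|\hat p_j\|_1\le ne^{-|j|y}$.

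Let $N=\lceil3\ell/y\rceil$. Since $y\le\lambda\le\ell$, we have $3\le N\le4\ell/y$. Take $x=B_0\cos\Theta$, with $\Theta$ uniform either on $[0,2\pi)$ or on the $N$ multiples of $2\pi/N$. The two mixture densities are $\hat p_0$ and $\sum_{l\in\mathbb Z}\hat p_{lN}$. Their $L^1$ distance is at most

$$\frac{2ne^{-Ny}}{1-e^{-Ny}}\le\frac1n.$$

So the total variation distance for $n$ subjects is at most $1/2$.

The first law of $x$ has density at least $1/(\pi B_0)$ on $(-B_0,B_0)$, and the second has at most $N$ atoms. Mass at least $1/\pi$ must therefore move by at least $B_0/(2N)$. The distance is at least a constant times $y/\ell$, which has the order of the middle term in (4).

*(iii) Number of measurements.* Let $N=2m+2$. Take a smooth nonzero function $0\le\varphi\le1$ supported in $(0,1)$, and put $\varphi_j(t)=\varphi(Nt-j+1)$. Let the target be

$$B_0\sigma_0+\epsilon\sum_{j=1}^N\sigma_j\varphi_j,\qquad\epsilon=c'N^{-s}.$$

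Choose the constant $c'$ so that these paths lie in $\mathcal H^s$ and $\epsilon\le B_0/8$. Let $\sigma_0$ be an independent random sign. Let $(\sigma_1,\dots,\sigma_N)$ be uniform on the sign vectors with product $+1$ under the first law, and with product $-1$ under the second.

Any $N-1$ of these signs are independent and uniform under both laws. A subject's times meet at most $m$ bumps, so the data distributions coincide.

Both laws have mean zero and covariance $B_0^2+\epsilon^2\sum_j\varphi_j(t)\varphi_j(t')$. The first eigenvalue is at least $B_0^2$, and the second is at most $\epsilon^2$. The kernel takes values in $[B_0^2,2B_0^2]$, so the positive leading eigenfunction satisfies $\max\psi_1\le2\min\psi_1$. Hence $1/2\le\psi_1\le2$. By symmetry, $\Delta=\epsilon\int\varphi_j\psi_1$ does not depend on $j$, and $\Delta\asymp m^{-s-1}$. The first score equals

$$B_0\sigma_0\int\psi_1+\Delta\sum_{j=1}^N\sigma_j.$$

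The sum of signs is congruent to $N$ modulo 4 under one law, and to $N+2$ under the other. The two values of the first term are at least $B_0$ apart, while $N\Delta\le B_0/8$. The supports of the two score distributions are therefore at least $2\Delta$ apart.

These three pairs prove the lower bounds for $R_V$ and $R_S$. The bound for $R_{SV}$ follows from $d_{SV}\ge\max(d_S,d_V)$. For Theorem 2, normal errors satisfy (A4), and $n\le m^A$ implies $\lambda\le\sqrt A$. The middle terms in (4) then have order $(m\ell)^{-1/2}$. ∎

### Proof of Theorem 3

The conditional law of the measurements given the times is weakly continuous in the times. It agrees in the two models almost everywhere, and hence everywhere, including at tied times. We use a multiplicative form of the repeated-measurements argument of Kotlarski (1967).

A pair tied at $t$ gives $D=(X-X')^2/2=e^{V(t)}F$, where $F=(\varepsilon-\varepsilon')^2/2>0$ and $EF=1$. Put $\Lambda(z)=Ee^{zV(t)}$. Two pairs tied at $t$ give

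$$\frac{E(D_1^zD_2)}{E(D_1^z)}=\frac{\Lambda(z+1)}{\Lambda(z)},\qquad0\le z\le1.$$

The right side is real analytic on $\mathbb R$, so it is determined everywhere. This determines all moments of the bounded variable $e^{V(t)}$, and hence its law. It therefore also determines $EF^z$ for $0\le z\le1$.

Let $k=\lfloor m/2\rfloor$. Pairs tied at $t_1,\dots,t_k$ now determine $E\exp\{\sum_lz_lV(t_l)\}$ for $z\in[0,1]^k$. Thus $V$ has the same $k$-dimensional marginals under $P$ and $Q$.

Place these two laws of $V$ in model (1) with $S=0$, normal errors, and $k$ measurements per subject. The data distributions coincide for every $n$. The triangle inequality and Theorem 1 give $d_V(P,Q)\le Cr_V$, with $k$ in place of $m$. Letting $n\to\infty$ proves the bound. Construction (iii) shows that it is sharp. ∎

### Proof of Corollary 1

Put $\epsilon=d_V(\hat P,P)$. For every unit direction, the means of $\zeta_\psi$ under $\hat P$ and $P$ differ by at most $\epsilon$, and the variances by at most $4B\epsilon$. The covariance operators therefore differ by at most $4B\epsilon$ in operator norm. The Davis–Kahan inequality gives $\|\hat\psi_k-\psi_k\|_2\le C\epsilon/\delta$ for a suitable sign.

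The centered projections on $\hat\psi_k$ under the two laws are within $2\epsilon$ in $W_1$. Replacing $\hat\psi_k$ by $\psi_k$ under $P$ costs at most $2B\|\hat\psi_k-\psi_k\|_2$. Theorem 1 gives the upper bound.

In each of (i)–(iii), the first eigengap is at least $B_0^2/2$, and the distributions of the first score are separated by the stated distance. At least one distribution in each pair is symmetric, so reflection does not reduce that distance. ∎

### Proof of Proposition 1

(a) Let $S=0$ and $V\equiv x$ for all subjects, with $x\in\{0,B_0m^{-1/2}\}$. Then $d_V(\hat P,P)\ge n^{-1}\sum_i|\int\hat V_i-x|$. The Kullback–Leibler divergence for one subject is at most $1/8$. Applying the two-point bound to each term, averaged over the two values of $x$, gives the claim.

(b) At least half of the $2m+2$ bumps in (iii) vanish on the grid. Their sum, multiplied by $c'N^{-\beta}$, cannot be distinguished from $V=0$. Its integral is at least a constant times $m^{-\beta}$. ∎
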